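# A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR MIN-MAX TENSOR COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xue state that their MIN-MAX algorithm for noisy tensor completion generates two bounded sequences whose difference tends to zero, and that a subsequence converges to a stationary point. We show that the last assertion is false for every geometrically decreasing threshold sequence, which is the kind their algorithm prescribes. For a positive noise level, we give a short proof of the first assertion for all positive thresholds tending to zero. We also prove the last assertion when, in addition, the thresholds have an infinite sum. Stationarity is defined by the convex hull of the subgradients of the active modes. The proof rests on one distance inequality and needs no descent assumption.

*Mathematics subject classification:* 90C26, 90C47, 15A69.

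*Key words:* Noisy tensor completion, Nuclear norm, Incremental proximal method, Stationary point, Counterexample.

## 1. Introduction

Images, videos and other multiway data are often observed incompletely and with errors. Tensor completion seeks a tensor of low rank that fits the entries of $\mathcal T\in\mathbb R^{I_1\times\cdots\times I_N}$ on an index set $\Omega$. Liu *et al.* [8] and Gandy *et al.* [6] replaced the Tucker rank by a sum of nuclear norms of the unfoldings $\mathcal X_{(i)}$. Yokota and Hontani [13] treated noise by an inequality constraint. Wang *et al.* [12] kept only the smallest and the largest nuclear norm, and Wang and Xue [11] studied the noisy version of that model. With the equal weights used in their algorithm and stationarity condition, it reads

$$
\min_{\mathcal X}\ \Big\{\min_{1\le i\le N}\|\mathcal X_{(i)}\|_*+\max_{1\le i\le N}\|\mathcal X_{(i)}\|_*\Big\}
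\quad\text{s.t.}\quad \|P_\Omega(\mathcal X-\mathcal T)\|_F\le\delta. \tag{1.1}
$$

Their algorithm produces tensors $\mathcal X^k,\mathcal Y^k$ and correction factors $\beta^k$ from the thresholds $\lambda^k=\rho^k\lambda^0$, where $0<\rho<1$. The main result, [11, Theorem 4.1], makes two assertions:

(i) the iterates are bounded, $\beta^k\to1$ and $\mathcal X^k-\mathcal Y^k\to0$;

(ii) a subsequence converges to a stationary point of (1.1).

The argument in [11], the only one we know, derives descent of a penalty function from an extra hypothesis, [11, (4.3)]. It then passes to the limit in subgradients and multipliers.

We instead view the algorithm as an incremental proximal method and estimate the distance to a test point, as Bertsekas [1] does for convex problems. Examining a cluster point of least value, and then excluding repeated crossings of a level, follows Nurminskii [9] and Ermoliev and Norkin [5]. A general nonconvex theory based on differential inclusions is given in [4], but we do not need it. The closest precedent for the role of $\sum\lambda^k$ is the analysis of the inexact augmented Lagrangian method by Lin *et al.* [7, Theorems 2 and 3]. Our contribution is the counterexample and a direct adaptation of these classical ideas to the MIN-MAX iteration.

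### 1.1. The Main Results

**Assertion (ii) is false, so the theorem cannot be proved as it is stated.** We prove the following for $\delta>0$, with $\beta^k$ capped at $1$ (which does not change the iterates) and with stationarity as in Definition 3.1.

- Assertion (i) holds for all positive $\lambda^k\to0$, including the original thresholds, without hypothesis [11, (4.3)] (Theorem 4.1).
- Assertion (ii) holds if, in addition, $\sum\lambda^k=\infty$ (Theorem 4.1). In that case every cluster point is stationary (Theorem 4.2).
- For the original thresholds, (ii) holds if $\liminf\|\mathcal Y^{k+1}-\mathcal Y^k\|_F/\lambda^k=0$, a condition used tacitly in [11] (Theorem 4.1).
- For every summable threshold sequence, (ii) fails on a tensor with two nonzero entries when the iteration starts at zero (Theorem 5.1).

### 1.2. Notation

We write $\|\cdot\|$ for the Frobenius norm. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero. Put

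$$
n_i(\mathcal X)=\|\mathcal X_{(i)}\|_*,\qquad f_1=\min_i n_i,\qquad f_2=\max_i n_i,\qquad f=f_1+f_2,
$$

$$
e(\mathcal X)=\|P_\Omega(\mathcal X-\mathcal T)\|,\qquad \mathcal D=\{\mathcal X: e(\mathcal X)\le\delta\},\qquad L=\max_i\sqrt{I_i}.
$$

The sets of active modes are $J_p(\mathcal X)=\{i:n_i(\mathcal X)=f_p(\mathcal X)\}$, $p=1,2$. Each $n_i$ is a norm with $\|\mathcal X\|\le n_i(\mathcal X)\le L\|\mathcal X\|$, and so is $L$-Lipschitz.

Let $S_{i,\tau}(\mathcal X)$ be obtained by replacing each singular value $\sigma$ of $\mathcal X_{(i)}$ by $\max\{\sigma-\tau,0\}$ and folding back. At most $I_i$ singular values change, each by at most $\tau$, so

$$
\|S_{i,\tau}(\mathcal X)-\mathcal X\|\le L\tau. \tag{1.2}
$$

By [2, Theorem 2.1], $\mathcal X^+=S_{i,\tau}(\mathcal X)$ minimizes $\tau n_i(\cdot)+\frac12\|\cdot-\mathcal X\|^2$. By strong convexity, the value of this function at any $\mathcal Z$ exceeds its minimum by at least $\frac12\|\mathcal X^+-\mathcal Z\|^2$. This gives the standard inequality

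$$
\|\mathcal X^+-\mathcal Z\|^2\le\|\mathcal X-\mathcal Z\|^2-2\tau\big(n_i(\mathcal X^+)-n_i(\mathcal Z)\big). \tag{1.3}
$$

### 1.3. Organization

Section 2 recalls the algorithm, and Section 3 expresses stationarity as convex minimization. Section 4 proves the convergence results. Section 5 gives the counterexample, and Section 6 concludes.

## 2. The MIN-MAX Algorithm

Throughout, $\delta>0$, $\lambda^k>0$ and $\lambda^k\to0$. We omit the stopping tests, since the theorem concerns the infinite sequence.

**Algorithm 2.1.** Given $\mathcal X^0$ and $\mathcal Y^0$, repeat for $k=0,1,\dots$:

1. Choose $i_k\in J_1(\mathcal X^k)$ and $j_k\in J_2(\mathcal Y^k)$.
2. Set $\widetilde{\mathcal X}^{k+1}=S_{i_k,\lambda^k/2}(\mathcal Y^k)$ and $\widetilde{\mathcal Y}^{k+1}=S_{j_k,\lambda^k/2}(\widetilde{\mathcal X}^{k+1})$.
3. Set $\widetilde{\mathcal U}^{k+1}=\frac12(\widetilde{\mathcal X}^{k+1}+\widetilde{\mathcal Y}^{k+1})$ and $\beta^{k+1}=\delta/\max\{\delta,e(\widetilde{\mathcal U}^{k+1})\}$.
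4. Obtain $\mathcal X^{k+1},\mathcal Y^{k+1},\mathcal U^{k+1}$ from $\widetilde{\mathcal X}^{k+1},\widetilde{\mathcal Y}^{k+1},\widetilde{\mathcal U}^{k+1}$ by the affine map
$$\mathcal Z\mapsto\mathcal Z+(1-\beta^{k+1})P_\Omega(\mathcal T-\mathcal Z).$$

Thus $\mathcal U^k=\frac12(\mathcal X^k+\mathcal Y^k)$ for $k\ge1$. The algorithm of [11] is the case $\lambda^k=\rho^k\lambda^0$ and $\mathcal X^0=0$. It leaves $\mathcal Y^0$ unspecified.

**Remark 2.1.** In [11], $\beta^k$ denotes the uncapped ratio $\delta/e(\widetilde{\mathcal U}^k)$, and no correction is made when this ratio exceeds $1$. The iterates are therefore the same as ours. Without the cap, the assertion $\beta^k\to1$ can fail trivially. If $\mathcal Y^0=0$ and $0<\|P_\Omega(\mathcal T)\|<\delta$, all later iterates vanish and the ratio is a constant greater than $1$. The assertion also needs $\delta>0$, since otherwise the ratio is $0$.

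## 3. Optimality Condition

The stationarity condition [11, (3.2)] involves sets $\partial f_1$ and $\partial f_2$ that are not defined there. The proof in [11] treats subgradients of active modes as their elements. We take the smallest convex sets with this property:

$$
\partial f_p(\mathcal X)=\operatorname{conv}\bigcup_{i\in J_p(\mathcal X)}\partial n_i(\mathcal X),\qquad p=1,2. \tag{3.1}
$$

**Definition 3.1.** A point $\mathcal X^*\in\mathcal D$ is *stationary* if

$$
0\in\partial f_1(\mathcal X^*)+\partial f_2(\mathcal X^*)+\mu P_\Omega(\mathcal X^*-\mathcal T) \tag{3.2}
$$

for some $\mu\ge0$ with $\mu\,(e(\mathcal X^*)-\delta)=0$.

We use the maximum rule [3, Proposition 2.3.12]. The Clarke subdifferential of a maximum of finitely many Lipschitz functions lies in the convex hull of the subdifferentials of the active functions. Equality holds when the functions are convex.

**Remark 3.1.** For $f_2$, the set (3.1) is thus the usual subdifferential. For $f_1$, it contains the Clarke subdifferential, and equals it when only one mode is active. At ties it may be larger, and our positive results refer to (3.1). The counterexample refutes (3.2) for these sets, and hence also for the Clarke subdifferential or any smaller one.

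**Lemma 3.1.** *A point $\mathcal X^*\in\mathcal D$ is stationary if and only if it minimizes over $\mathcal D$ the convex function*

$$
h=\max_{i\in J_1(\mathcal X^*)}n_i+f_2. \tag{3.3}
$$

*Proof.* Write the constraint as $\frac12(e^2-\delta^2)\le0$. The left side is convex, has gradient $P_\Omega(\mathcal X-\mathcal T)$, and is negative at $\mathcal T$. By the Kuhn–Tucker theorem [10, Section 28], $\mathcal X^*$ minimizes $h$ over $\mathcal D$ exactly when $0\in\partial h(\mathcal X^*)+\mu P_\Omega(\mathcal X^*-\mathcal T)$ for some $\mu$ as in Definition 3.1. All the $n_i$ in the first term of (3.3) agree at $\mathcal X^*$. Hence the maximum rule and the sum rule [10, Theorem 23.8] give $\partial h(\mathcal X^*)=\partial f_1(\mathcal X^*)+\partial f_2(\mathcal X^*)$. □

Note that $h\ge f$ and $h(\mathcal X^*)=f(\mathcal X^*)$. In particular, every local solution of (1.1) is stationary.

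## 4. Convergence Analysis

We first bound the length of a step. For the original thresholds, this alone proves assertion (i). We then estimate the distance to a strictly feasible point.

**Lemma 4.1.** *Let $k\ge1$ and $\varepsilon_k=L(\lambda^{k-1}+\lambda^k)$. Then $\mathcal U^k\in\mathcal D$ and*

$$
\|\mathcal X^k-\mathcal Y^k\|\le L\lambda^{k-1},\qquad 0\le 1-\beta^{k+1}\le\varepsilon_k/\delta,\qquad \|\mathcal U^{k+1}-\mathcal U^k\|\le2\varepsilon_k .
$$

*Proof.* The map in Step 4 multiplies $P_\Omega(\cdot-\mathcal T)$ by a factor in $(0,1]$ and keeps the entries outside $\Omega$. So it is nonexpansive, and $e(\mathcal U^k)=\min\{\delta,e(\widetilde{\mathcal U}^k)\}$. Together with (1.2), this gives feasibility and the first bound.

By (1.2) again, $\widetilde{\mathcal X}^{k+1}$ and $\widetilde{\mathcal Y}^{k+1}$ lie within $L\lambda^k$ of $\mathcal Y^k$. Hence $\|\widetilde{\mathcal U}^{k+1}-\mathcal U^k\|\le\varepsilon_k$, which finishes the proof if $\beta^{k+1}=1$. Otherwise $\delta<e(\widetilde{\mathcal U}^{k+1})\le\delta+\varepsilon_k$, and the remaining bounds follow from

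$$
(1-\beta^{k+1})\delta\le(1-\beta^{k+1})\,e(\widetilde{\mathcal U}^{k+1})=\|\mathcal U^{k+1}-\widetilde{\mathcal U}^{k+1}\|=e(\widetilde{\mathcal U}^{k+1})-\delta\le\varepsilon_k. \qquad\square
$$

**Lemma 4.2.** *If $e(\mathcal Z)<\delta$, then for all large $k$,*

$$
\|\mathcal Y^{k+1}-\mathcal Z\|^2\le\|\mathcal Y^k-\mathcal Z\|^2-\lambda^k\big(f(\mathcal Y^k)-n_{i_k}(\mathcal Z)-f_2(\mathcal Z)-2L^2\lambda^k\big). \tag{4.1}
$$

*Proof.* Add the inequalities (1.3) for the two shrinkages in Step 2. Use $n_{j_k}(\mathcal Z)\le f_2(\mathcal Z)$ and the Lipschitz bounds

$$
n_{i_k}(\widetilde{\mathcal X}^{k+1})\ge f_1(\mathcal Y^k)-L^2\lambda^k,\qquad n_{j_k}(\widetilde{\mathcal Y}^{k+1})\ge f_2(\mathcal Y^k)-L^2\lambda^k,
$$

the second of which relies on $j_k\in J_2(\mathcal Y^k)$. This gives (4.1) with $\widetilde{\mathcal Y}=\widetilde{\mathcal Y}^{k+1}$ in place of $\mathcal Y=\mathcal Y^{k+1}$.

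It remains to show that $\|\mathcal Y-\mathcal Z\|\le\|\widetilde{\mathcal Y}-\mathcal Z\|$ when $\beta=\beta^{k+1}<1$. In that case $e(\mathcal U^{k+1})=\delta$, so $e(\mathcal Y)\ge\delta-L\lambda^k\ge e(\mathcal Z)$ for large $k$. Since $\widetilde{\mathcal Y}-\mathcal Y=(\beta^{-1}-1)P_\Omega(\mathcal Y-\mathcal T)$, the Cauchy–Schwarz inequality gives

$$
\langle\widetilde{\mathcal Y}-\mathcal Y,\mathcal Y-\mathcal Z\rangle\ge(\beta^{-1}-1)\,e(\mathcal Y)\big(e(\mathcal Y)-e(\mathcal Z)\big)\ge0 .
$$

Expanding $\|(\widetilde{\mathcal Y}-\mathcal Y)+(\mathcal Y-\mathcal Z)\|^2$ completes the proof. □

**Lemma 4.3.** *Let $\mathcal X^*\in\mathcal D$ be nonstationary, and let $r>0$ be sufficiently small. There are $\eta>0$ and an open ball $B\ni\mathcal X^*$, with radius $r$ and some center $\mathcal Z$, such that for all large $k$,*

$$
\mathcal Y^k\in B,\quad f(\mathcal Y^k)\ge f(\mathcal X^*)-\eta
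\quad\Longrightarrow\quad
\|\mathcal Y^{k+1}-\mathcal Z\|^2\le\|\mathcal Y^k-\mathcal Z\|^2-\eta\lambda^k. \tag{4.2}
$$

*Proof.* By continuity, for small $r$ we have $J_1(\mathcal X)\subseteq J_1(\mathcal X^*)$ whenever $\|\mathcal X-\mathcal X^*\|<3r$. By Lemma 3.1, some $\mathcal Z\in\mathcal D$ has $h(\mathcal Z)<h(\mathcal X^*)=f(\mathcal X^*)$. Moving $\mathcal Z$ slightly toward $\mathcal T$, we may assume $e(\mathcal Z)<\delta$. By convexity, both strict inequalities persist on the segment $[\mathcal Z,\mathcal X^*)$. So we may also assume $\|\mathcal Z-\mathcal X^*\|<r$.

Put $3\eta=f(\mathcal X^*)-h(\mathcal Z)$. For large $k$ we have $\|\mathcal X^k-\mathcal Y^k\|<r$ and $2L^2\lambda^k\le\eta$. If $\mathcal Y^k\in B$, then $\|\mathcal X^k-\mathcal X^*\|<3r$. Hence $i_k\in J_1(\mathcal X^*)$ and $n_{i_k}(\mathcal Z)+f_2(\mathcal Z)\le h(\mathcal Z)$. Now (4.1) gives (4.2). □

**Theorem 4.1.** *Let $\delta>0$, $\lambda^k>0$ and $\lambda^k\to0$. For any starting tensors and any choice among tied modes, Algorithm 2.1 has the following properties.*

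*(i) The sequence $\{\mathcal X^k,\mathcal Y^k\}$ is bounded, $\beta^k\to1$ and $\mathcal X^k-\mathcal Y^k\to0$. If $\sum\lambda^k<\infty$, then $\mathcal X^k$ and $\mathcal Y^k$ converge to a common point of $\mathcal D$.*

*(ii) Suppose that*

$$
\text{(a)}\ \ \sum_k\lambda^k=\infty\qquad\text{or}\qquad\text{(b)}\ \ \liminf_{k\to\infty}\frac{\|\mathcal Y^{k+1}-\mathcal Y^k\|}{\lambda^k}=0 .
$$

*Then a subsequence of $\{\mathcal X^k,\mathcal Y^k\}$ converges to $(\mathcal X^*,\mathcal X^*)$, where $\mathcal X^*$ is stationary in the sense of Definition 3.1.*

*Proof.* (i) Lemma 4.1 gives both limits and shows that every cluster point of $\{\mathcal Y^k\}$ lies in $\mathcal D$. If $\sum\lambda^k<\infty$, it also shows that $\{\mathcal U^k\}$ is a Cauchy sequence.

For boundedness in general, take $\mathcal Z=\mathcal T$ in (4.1). There is $C>0$ such that, for large $k$, we have $\lambda^k\le1$ and

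$$
\|\mathcal Y^{k+1}-\mathcal T\|^2\le\|\mathcal Y^k-\mathcal T\|^2-\lambda^k(\|\mathcal Y^k\|-C).
$$

The right side is at most $\|\mathcal Y^k-\mathcal T\|^2$ if $\|\mathcal Y^k\|\ge C$, and at most $(C+\|\mathcal T\|)^2+C$ otherwise. Hence $\{\mathcal Y^k\}$ is bounded, and so is $\{\mathcal X^k\}$.

(ii) Under (a), choose a cluster point $\mathcal X^*$ with $f(\mathcal X^*)=\liminf f(\mathcal Y^k)$. Suppose that it is not stationary, and apply Lemma 4.3. We have $f(\mathcal Y^k)\ge f(\mathcal X^*)-\eta$ for all large $k$, and $\mathcal Y^m\in B$ for arbitrarily large $m$. Starting from such an $m$, (4.2) keeps all later iterates in $B$. Summing gives $\eta\sum_{k\ge m}\lambda^k\le r^2$, contrary to (a).

Under (b), choose a subsequence along which the quotient tends to $0$ and $\mathcal Y^k\to\mathcal X^*$. If $\mathcal X^*$ were not stationary, then far along this subsequence (4.2) would give

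$$
\eta\lambda^k\le\|\mathcal Y^k-\mathcal Z\|^2-\|\mathcal Y^{k+1}-\mathcal Z\|^2\le2r\|\mathcal Y^{k+1}-\mathcal Y^k\|,
$$

a contradiction. □

This completes the proof of the corrected theorem. Under (a), the same lemma gives a stronger conclusion.

**Theorem 4.2.** *In the setting of Theorem 4.1, assume $\sum\lambda^k=\infty$. Then $f(\mathcal Y^k)$ converges, and every cluster point of $\{\mathcal Y^k\}$ is stationary. If also $\|P_\Omega(\mathcal T)\|>\delta$, then the uncapped ratio $\delta/e(\widetilde{\mathcal U}^k)$ tends to $1$.*

*Proof.* By Lemma 3.1, the value of $f$ at a stationary point is the minimum over $\mathcal D$ of one of the finitely many functions (3.3). So there are finitely many stationary values.

Suppose that $f(\mathcal Y^k)$ does not converge. Choose $c,c'$ with $\liminf f(\mathcal Y^k)<c<c'<\limsup f(\mathcal Y^k)$, where $c$ is not a stationary value. There are arbitrarily large $m\le q$ with

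$$
f(\mathcal Y^{m-1})<c,\qquad f(\mathcal Y^k)\ge c\ \ (m\le k\le q),\qquad f(\mathcal Y^q)>c'.
$$

Along a subsequence of these pairs, $\mathcal Y^m\to\mathcal X^*\in\mathcal D$. Lemma 4.1 gives $\mathcal Y^m-\mathcal Y^{m-1}\to0$. Hence $f(\mathcal X^*)=c$, and $\mathcal X^*$ is not stationary. Apply Lemma 4.3 with $r$ so small that $f<c'$ within distance $2r$ of $\mathcal X^*$, and hence on $B$. For large $m$ in the subsequence, (4.2) keeps $\mathcal Y^m,\dots,\mathcal Y^q$ in $B$, contradicting $f(\mathcal Y^q)>c'$. Thus $f(\mathcal Y^k)$ converges, and the argument for case (a) applies to every cluster point.

Finally, let $\|P_\Omega(\mathcal T)\|>\delta$, so that $0\notin\mathcal D$. Each function (3.3) is a norm. Its minimizers over $\mathcal D$ therefore satisfy $e=\delta$, since otherwise scaling toward $0$ would lower the value. Hence $e(\mathcal Y^k)\to\delta$, and $e(\widetilde{\mathcal U}^{k+1})\to\delta$ by (1.2). □

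**Remark 4.1.** All these proofs remain valid if the minimum defining $f_1$ runs over a single fixed mode $i$. Thus, with $i_k\equiv i$ and under (a), every cluster point minimizes $n_i+f_2$ over $\mathcal D$. Since $f=\min_i(n_i+f_2)$, the best cluster point from these $N$ runs is a global solution of (1.1). This conclusion does not depend on how $\partial f_1$ is defined.

## 5. A Counterexample

Let $N\ge2$ and $I_i\ge2$ for all $i$. For $p=1,2$, let $\mathcal E_p$ have the entry $1$ at $(p,\dots,p)$ and zeros elsewhere. Let $\Omega$ be any index set containing these two positions.

**Theorem 5.1.** *Let $\mathcal T=t_1\mathcal E_1+t_2\mathcal E_2$ with $t_1>t_2>\delta>0$, and let $\lambda^k>0$ with $\sum\lambda^k<\infty$. Assume either that $\mathcal Y^0=0$, or that $\mathcal Y^0=P_\Omega(\mathcal T)$ and $\lambda^0>t_2$. Then, for any $\mathcal X^0$ and any choice among tied modes, $\mathcal X^k$ and $\mathcal Y^k$ converge to a point at which (3.2) fails for every real $\mu$.*

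*Proof.* In each unfolding of $y_1\mathcal E_1+y_2\mathcal E_2$, the two coefficients lie in different rows and different columns. For $y_1,y_2\ge0$, every $n_i$ therefore equals $y_1+y_2$, and every $S_{i,\tau}$ replaces $y_p$ by $\max\{y_p-\tau,0\}$. By induction, $\mathcal T-\mathcal Y^k=r_1^k\mathcal E_1+r_2^k\mathcal E_2$, where $0\le r_p^k\le t_p$ and

$$
r_p^{k+1}=\beta^{k+1}\min\{r_p^k+\lambda^k,\ t_p\}. \tag{5.1}
$$

Either starting condition gives $r_1^1>r_2^1$. Since $t_1>t_2$ and $\beta^{k+1}>0$, it follows that $r_1^k>r_2^k$ for all $k\ge1$.

By Theorem 4.1(i), the iterates converge to a feasible point $\mathcal X^*=\mathcal T-r_1^*\mathcal E_1-r_2^*\mathcal E_2$. Feasibility gives $r_p^*\le\delta<t_2$. So from some index $K\ge1$ on, the minimum in (5.1) is its first term, and $r_1^{k+1}-r_2^{k+1}=\beta^{k+1}(r_1^k-r_2^k)$. The factors $\beta^k$ are positive, and $\sum(1-\beta^k)<\infty$ by Lemma 4.1. Hence

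$$
r_1^*-r_2^*=(r_1^K-r_2^K)\prod_{k>K}\beta^k>0 .
$$

Both coefficients of $\mathcal X^*$ are positive, so $n_i(\mathcal X^*+s\mathcal E_p)=n_i(\mathcal X^*)+s$ for small $|s|$. Every subgradient of every $n_i$ at $\mathcal X^*$ thus has inner product $1$ with $\mathcal E_p$. Pairing (3.2) with $\mathcal E_1$ and $\mathcal E_2$ would give $\mu r_1^*=2=\mu r_2^*$, which is impossible. □

For example, take $\mathcal T=4\mathcal E_1+3\mathcal E_2$ with the experimental parameters of [11], namely $\delta=0.1$, $\rho=0.92$ and $\lambda^0=\|P_\Omega(\mathcal T)\|=5$. The theorem applies to both starting points.

**Remark 5.1.** The proof in [11] assigns opposite limits $E$ and $-E$, along a subsequence, to

$$
2(\mathcal Y^{k-1}-\mathcal X^k)/\lambda^{k-1}\qquad\text{and}\qquad 2(\mathcal X^k-\mathcal Y^k)/\lambda^{k-1}.
$$

Adding the two shows that this step presupposes condition (b). Convergence of the iterates does not imply (b): by Theorem 4.1(ii), it fails in the example above.

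**Remark 5.2.** Assuming [11, (4.3)] does not repair the theorem. That hypothesis reads

$$
\lambda^{k+1}\big(f_1(\mathcal X^{k+1})+f_2(\mathcal Y^{k+1})\big)\le\lambda^k\big(n_{i_k}(\widetilde{\mathcal X}^{k+1})+n_{j_k}(\widetilde{\mathcal Y}^{k+1})\big).
$$

In Theorem 5.1, take $t_1=1000$, $t_2=1$, $\delta=0.1$, $\mathcal Y^0=\mathcal T$ and $\lambda^k=2(0.92)^k$. By (5.1), $r_1^k+\lambda^k\le\sum_j\lambda^j=25$, so each norm on the right is at least $975$. The coefficient of $\mathcal E_p$ in $\mathcal X^{k+1}$ and $\mathcal Y^{k+1}$ lies in $[0,t_p]$, so each norm on the left is at most $1001$. Since $0.92\cdot1001<975$, the hypothesis holds for every $k\ge0$, yet the limit is not stationary.

## 6. Concluding Remarks

For $\delta>0$ and a prescribed positive sequence $\lambda^k\to0$, the MIN-MAX iteration has a stationary cluster point, in the sense of Definition 3.1, for all data and starting tensors if and only if $\sum\lambda^k=\infty$. Geometric thresholds give convergence to a feasible point, which need not be stationary.

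The error in the limit can be very small, so the counterexample does not conflict with the experiments in [11]. A simple repair is to use $\lambda^k=\max\{\rho^k\lambda^0,\ c/(k+1)\}$ with $0<c\le\lambda^0$. For small $c$, this leaves any prescribed number of initial iterations unchanged, and Theorems 4.1 and 4.2 apply.

## References

[1] D.P. Bertsekas, Incremental gradient, subgradient, and proximal methods for convex optimization: A survey, *arXiv:1507.01030*, 2015.

[2] J.F. Cai, E.J. Candès, and Z. Shen, A singular value thresholding algorithm for matrix completion, *SIAM J. Optim.*, **20** (2010), 1956–1982.

[3] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[4] D. Davis, D. Drusvyatskiy, S. Kakade, and J.D. Lee, Stochastic subgradient method converges on tame functions, *Found. Comput. Math.*, **20** (2020), 119–154.

[5] Yu.M. Ermoliev and V.I. Norkin, Stochastic generalized gradient method for nonconvex nonsmooth stochastic optimization, *Cybernet. Systems Anal.*, **34** (1998), 196–215.

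[6] S. Gandy, B. Recht, and I. Yamada, Tensor completion and low-n-rank tensor recovery via convex optimization, *Inverse Problems*, **27** (2011), 025010.

[7] Z. Lin, M. Chen, and Y. Ma, The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices, *arXiv:1009.5055*, 2010.

[8] J. Liu, P. Musialski, P. Wonka, and J. Ye, Tensor completion for estimating missing values in visual data, *IEEE Trans. Pattern Anal. Mach. Intell.*, **35** (2013), 208–220.

[9] E.A. Nurminskii, Convergence conditions for nonlinear programming algorithms, *Cybernetics*, **8** (1972), 959–962.

[10] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[11] C. Wang and R. Xue, Tensor completion via minimum and maximum optimization with noise, *J. Comput. Math.*, (2025), doi:10.4208/jcm.2504-m2024-0005.

[12] C. Wang, L. Zhong, and X. Yan, Bi-level models and algorithms based on Tucker rank for tensor completion (in Chinese), *Sci. Sin. Math.*, **55** (2025), doi:10.1360/SSM-2023-0095.

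[13] T. Yokota and H. Hontani, Simultaneous tensor completion and denoising by noise inequality constrained convex optimization, *IEEE Access*, **7** (2019), 15669–15682.
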